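# Drift of the Mean under Small Noise for Autoregressive Processes on Stiefel Manifolds and Normal Homogeneous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueras and Persson showed that an AR(1)-process on a compact normal homogeneous space carries the center $\mu$ of a reflection symmetric distribution to an exponential barycenter $\Phi\mu$, provided that the noise satisfies a condition involving $\mu$. We ask when one noise can give this conclusion for all centers and all concentrated reflection symmetric distributions. Arbitrarily small absolutely continuous noises of this kind exist if and only if the space is locally symmetric. Otherwise, every sufficiently small absolutely continuous noise displaces some Fréchet mean by at least a constant times its variance $\sigma^2$. On the Stiefel manifold $\mathrm{St}_{n,k}$ with the canonical metric, $2\le k\le n-2$, we find the least possible worst-case displacement in the small-noise limit. For distributions of small radius $\rho$ it has order $\sigma^2\rho^2$ if $k=2$ and $\sigma^2\rho^4$ if $k\ge3$. For small isotropic noise on an arbitrary complete manifold, the conclusion holds locally if and only if every de Rham factor is symmetric or harmonic.

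## 1 Introduction

Orthonormal frames and subspaces that change over time, such as those describing a multi-antenna channel, form time series on Stiefel and Grassmann manifolds. Building on Xavier and Manton [16], Figueras and Persson [10] model such a series by the AR(1)-process
$$Z_\ell=\exp_{\Phi Z_{\ell-1}}\big(\mathcal F_\ell(\Phi Z_{\ell-1},\varepsilon_\ell)\big).$$
The state space is a *normal homogeneous space*, that is, a connected quotient $M=G/H$ whose metric is induced by a bi-invariant metric on the compact Lie group $G$. The system parameter $\Phi$ belongs to $G$. If the present state is centered at $\mu$, the natural forecast is $\Phi\mu$. Is this forecast the mean of the next state? If not, can a better choice of noise make it so?

By [10, Theorem 3.7], the point $\Phi\mu$ is an exponential barycenter of $Z_\ell$ when $Z_{\ell-1}$ is reflection symmetric around $\mu$ and the noise commutes in law with the geodesic reflection at $\Phi\mu$. On a symmetric space, isotropic noise does this for all $\mu$ at once [10, Corollary 3.8]. On the remaining spaces, which include most Stiefel manifolds, the noise constructed in [10] is built from $\mu$, although $\mu$ is usually unknown.

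We show that this dependence on $\mu$ cannot be removed for small noise, even if the equivariance condition is discarded and only the conclusion about the barycenter is kept. Theorem 3.4 bounds from below the worst-case drift of the mean, for a noise that may be biased, anisotropic and different at every point. As a consequence, arbitrarily small absolutely continuous noises without drift exist exactly on the locally symmetric spaces (Corollary 3.5). If the space has no symmetric de Rham factor and the noises are centered and of comparable size, the drift accumulates to an amount independent of the noise level (Corollary 3.6). Theorem 4.2 gives matching lower and upper bounds on Stiefel manifolds. There, for $k\ge3$, a suitable anisotropic noise is better than isotropic noise by two orders in the radius of the distribution. Finally, Theorem 2.5 treats isotropic noise without any homogeneity assumption.

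The motion of barycenters under stochastic flows was studied by Arnaudon and Li [2]. Pennec [12] found that the covariant derivative of the curvature biases empirical means, and the lowest-order term of our drift can also be obtained from the expansions that he uses. That term does not decide our question, since it can vanish on non-symmetric spaces. Abuqrais and Pigoli [1] preserve the barycenter by adding the noise in the tangent space at $\mu$, which again makes the noise depend on $\mu$.

Two geometric characterizations are close in spirit to ours. Dodson, Vanhecke and Vázquez-Abal [9] showed that all geodesic reflections are harmonic maps exactly on locally symmetric spaces. Csikós and Horváth [5] related the ball intersection property behind the second main theorem of [10] to harmonic manifolds. That theorem concerns radially decreasing distributions, and we do not address it here. Our proofs rely on the Berger–Simons holonomy theorem [13] and on Szabó's theorem on compact harmonic manifolds [14].

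Section 2 defines the drift and deals with general Riemannian manifolds. Section 3 proves the lower bound on normal homogeneous spaces, and Section 4 makes it sharp on Stiefel manifolds. The geometric results that we quote are stated in Appendix A as (A1)–(A5).

## Notation

- $M$, a complete connected Riemannian manifold of dimension $m$.
- $\mathbb E$, the ordinary expectation of a scalar or vector.
- $B_\rho(x)$, the geodesic ball of radius $\rho$ around $x$.
- $\log_yz$, a shortest vector $v$ with $\exp_yv=z$, chosen measurably on the cut locus.
- $S(y,z)$, the Hessian at $z$ of $\frac12\operatorname{dist}(y,\cdot)^2$, regarded as an endomorphism of $T_zM$.
- $R_v$, the Jacobi operator $X\mapsto R(X,v)v$.
- $\theta(y,z)$, the Jacobian of $\exp_y$ at $\log_yz$.
- $\partial_XP$, the derivative in the direction $X$ of a function $P$ on a vector space.
- $c,C$, positive constants that depend only on $M$ and may change between occurrences.

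## 2 Drift of the Mean on Riemannian Manifolds

A Fréchet mean of a random point $Z$ is a minimizer of $V(y)=\mathbb E\operatorname{dist}(y,Z)^2$. An exponential barycenter is a point $y$ with $\mathbb E\log_yZ=0$.

**Definition 2.1.** A *noise* $w$ assigns measurably to each $x\in M$ the law of a random vector $w(x)\in T_xM$. It is *centered*, *absolutely continuous* or *bounded by* $\delta$ if every $w(x)$ has that property. It is *isotropic* if all $w(x)$ have the same rotation invariant law in orthonormal coordinates.

A random point $Z_0$ is *$\rho$-admissible with center* $\mu$, for $\rho$ below the injectivity radius at $\mu$, if it is absolutely continuous, lies in $B_\rho(\mu)$, and $\log_\mu Z_0$ has the same law as $-\log_\mu Z_0$. Given an isometry $\Phi$, put
$$Z_1=\exp_{\Phi Z_0}\big(w(\Phi Z_0)\big),\qquad D_\rho(w)=\sup\big\|\mathbb E\log_{\Phi\mu}Z_1\big\|,$$
where the supremum is over all $\mu$ and all $\rho$-admissible $Z_0$ with center $\mu$. We call $D_\rho(w)$ the *drift* of $w$.

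*Remark.* The model of [10] is the case $w(x)=\mathcal F_\ell(x,\varepsilon_\ell)$. Geodesic reflections of a normal homogeneous space preserve volume [7], so there our symmetry requirement agrees with the reflection symmetry of densities used in [10]. Isometries preserve admissibility, so $D_\rho(w)$ does not depend on $\Phi$.

The drift controls the position of the Fréchet means, by the following standard comparison.

**Lemma 2.2.** *Let $M$ be compact with non-negative sectional curvature. Every Fréchet mean $y$ of $Z$ satisfies $\operatorname{dist}(y,\mu)\ge\|\mathbb E\log_\mu Z\|$. If $Z$ lies in a sufficiently small ball around $\mu$, of radius depending only on $M$, then also $\operatorname{dist}(y,\mu)\le2\|\mathbb E\log_\mu Z\|$.*

*Proof.* By (A2),
$$V(\exp_xu)\le V(x)-2\langle u,\mathbb E\log_xZ\rangle+\|u\|^2 .$$
At $x=y$ this forces $\mathbb E\log_yZ=0$, and hence $V(\mu)\le V(y)+\operatorname{dist}(y,\mu)^2$. At $x=\mu$ with $u=\mathbb E\log_\mu Z$, it gives $V(y)\le V(\mu)-\|u\|^2$. The first claim follows.

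If $Z\in B_s(\mu)$, then $y\in B_{2s}(\mu)$. For small $s$, the function $V/2$ has second derivative at least $\frac12$ along the geodesic from $y$ to $\mu$. Its gradient is $0$ at $y$ and $-\mathbb E\log_\mu Z$ at $\mu$, which gives the second claim. $\square$

Let $F(y,z)$ be smooth near the diagonal of $M\times M$. Write $F_j(v)$ for the term of degree $j$ in the Taylor series of $v\mapsto F(y,\exp_yv)$. Each $F_j$ is a symmetric tensor field on $M$, so it has a covariant derivative. Write $\Gamma F(v)$ for the even part of the map
$$v\longmapsto \operatorname{grad}_yF(y,z)\big|_{z=\exp_yv}.$$
Since $\operatorname{grad}_y\frac12\operatorname{dist}(y,z)^2=-\log_yz$, we have $\Gamma F=0$ whenever $F$ is a function of the distance. The next two lemmas give a partial converse.

**Lemma 2.3.** *Let $j\ge0$ be even, and suppose that $F_0+\dots+F_{j-1}$ is a polynomial in $\|v\|^2$ with constant coefficients. Then*
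$$\langle\Gamma F(v),X\rangle=(\nabla_XF_j)(v)-\partial_XF_{j+1}(v)+O(\|v\|^{j+2}).\tag{1}$$

*Proof.* After subtracting a polynomial in $\operatorname{dist}^2$, we may assume that $F_i=0$ for $i<j$. Move $y$ with velocity $X$ while $z$ stays fixed. By (A1), the covariant derivative of $v=\log_yz$ is
$$-S(z,y)X=-X+\tfrac13R_vX+O(\|v\|^3).$$
By the chain rule, $\langle\operatorname{grad}_yF,X\rangle$ therefore equals
$$\nabla_XF_j+\nabla_XF_{j+1}-\partial_X(F_j+F_{j+1}+F_{j+2})+\tfrac13\partial_{R_vX}F_j+O(\|v\|^{j+2}).$$
The two terms in (1) have degree $j$. The other displayed terms have the odd degrees $j\pm1$. $\square$

**Lemma 2.4.** *Let $N$ be complete, simply connected, irreducible and not symmetric. Suppose that $\Gamma F$ vanishes to infinite order at $v=0$ for every $y\in N$, and that one of the following holds.*

*(a) For every geodesic $\gamma$ and small $s$, the value $F(\gamma(t),\gamma(t+s))$ does not depend on $t$.*

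*(b) $F=\operatorname{tr}S$.*

*Then $F_j=0$ for odd $j$, and $F_j$ is a constant multiple of $\|v\|^j$ for even $j$.*

*Proof.* Let $j$ be even, and assume the claim in degrees below $j$. By (1),
$$\nabla_XF_j=\partial_XF_{j+1},\qquad\text{and in particular}\qquad(\nabla_vF_j)(v)=(j+1)F_{j+1}(v).\tag{2}$$
It suffices to show that $F_{j+1}=0$. Indeed, $F_j$ is then parallel, so it is a constant multiple of $\|v\|^j$ by (A3).

In case (a), $F_j(\gamma'(t))$ is constant along geodesics. Thus $(\nabla_vF_j)(v)=0$, and (2) gives $F_{j+1}=0$.

In case (b), let $\lambda_i$ be the Taylor terms of $\log\theta$. By (A1), we have $\lambda_0=0$ and $F_i=i\lambda_i$ for $i\ge1$. Subtracting a polynomial in $\operatorname{dist}^2$ from $\log\theta$ gives a symmetric function of $(y,z)$ whose series begins with $\lambda_j+\lambda_{j+1}$. Comparing its values at $(\gamma(0),\gamma(t))$ and $(\gamma(t),\gamma(0))$ in order $t^{j+1}$ gives $(\nabla_v\lambda_j)(v)=2\lambda_{j+1}(v)$. Now (2) reads $2j\lambda_{j+1}=(j+1)^2\lambda_{j+1}$, so $\lambda_{j+1}=0$. $\square$

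A manifold is *harmonic* if $\theta$, or equivalently $\operatorname{tr}S$, is a function of the distance near the diagonal. We can now settle the case of isotropic noise.

**Theorem 2.5.** *For a complete connected Riemannian manifold $M$, the following are equivalent.*

*(i) For every $\mu\in M$ there is $\delta>0$ such that $\mu$ is an exponential barycenter of $\exp_X(w(X))$ whenever $X$ is $\delta$-admissible with center $\mu$ and $w$ is an absolutely continuous isotropic noise bounded by $\delta$.*

*(ii) Every de Rham factor of the universal cover of $M$ is symmetric or harmonic.*

*Proof.* Statement (i) is local, so we work on the universal cover, where $\exp$ and $\log$ act factor by factor.

Assume (i). Replace $w$ by $sw$ and let $s\to0$. The coefficient of $s^2$ gives $\mathbb E[(\Delta\log_\mu)(X)]=0$. Let the law of $X$ tend to equal masses at the two points $\exp_\mu(\pm v)$. It follows that $(\Delta\log_\mu)(\exp_\mu v)$ is odd in $v$ near $0$, and the same holds on each factor. Since $\Delta_z\log_yz=-\operatorname{grad}_y\operatorname{tr}S(y,z)$, Lemma 2.4(b) applies on every non-symmetric factor. As $F_2=-\frac13\operatorname{Ric}$, such a factor is Einstein, and hence analytic by (A4). So $\operatorname{tr}S$ agrees near the diagonal with its radial Taylor series, and the factor is harmonic.

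Assume (ii). The projection of an isotropic noise to a factor is isotropic. It is therefore enough to show, on each factor, that $\mathbb E\log_\mu\exp_x(w(x))$ is an odd function of $\log_\mu x$. On a symmetric factor this holds because the reflection at $\mu$ is an isometry.

A harmonic factor is Einstein, and hence analytic. Let $d$ be its dimension, and let $A_sh(x)$ be the average of $h(\exp_xsu)$ over unit vectors $u$. The divergence theorem gives
$$\partial_s\big(s^{d-1}\theta(s)\,\partial_sA_sh\big)=s^{d-1}\theta(s)\,A_s\Delta h .$$
By recursion, each Taylor coefficient of $s\mapsto A_sh(x)$ is a fixed polynomial in $\Delta$, applied to $h$ at $x$. Take $h=\operatorname{dist}(y,\cdot)^2$. The Laplacian preserves radial functions, so by analyticity $A_sh(x)$ depends only on $s$ and $\operatorname{dist}(y,x)$, for small $s$ and for $x,y$ near $\mu$. Its gradient in $y$ is then odd in $\log_yx$. Integrating over $s=\|w\|$ finishes the proof. $\square$

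*Remark.* The non-symmetric harmonic spaces of Damek and Ricci [6] are homogeneous and satisfy (i). So the barycenter conclusion of [10, Corollary 3.8] does extend beyond symmetric spaces if one allows non-compact spaces.

## 3 A Lower Bound on Normal Homogeneous Spaces

From now on $M=G/H$ is normal homogeneous, with base point $o$, and we use the operators $\Lambda_v$ and $Q_v$ of (A5). Fix $0<r\le1$ smaller than a quarter of the injectivity radius.

The non-symmetric de Rham factors of the universal cover together determine a parallel subbundle $T_*\subseteq TM$, which is preserved by all isometries. It is zero exactly when $M$ is locally symmetric. Let $\pi_*$ be the orthogonal projection onto $T_*$. For a noise $w$ and a uniformly distributed point $x\in M$, put
$$\sigma^2=\mathbb E\|w(x)\|^2,\qquad\sigma_*^2=\mathbb E\|\pi_*w(x)\|^2,\qquad\tau=\mathbb E\|\pi_*w(x)\|^3+\mathbb P(\|w(x)\|>r).$$
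If $w$ is bounded by $\delta\le r$, then $\tau\le\delta\sigma_*^2$.

The main work is to exclude anisotropic, possibly degenerate, covariances. The next two lemmas share the following setting. Let $N$ be a non-symmetric de Rham factor, viewed as the leaf through a lift of $o$. The connected group $\widetilde G$ of (A5) preserves each de Rham foliation, so the stabilizer of $N$ is transitive on $N$. Let $\Sigma$ be a field of positive semidefinite endomorphisms of $TN$, of trace one, which is invariant under this stabilizer. Assume that, near the diagonal of $N\times N$,
$$\operatorname{tr}\big(\Sigma_zS(y,z)\big)\ \text{ is a function of }\operatorname{dist}(y,z).\tag{3}$$
Along a unit speed geodesic of $N$, let $W(t)$ be as in (A1), and put
$$\varphi(t)=\operatorname{tr}\big(\Sigma(t)W(t)\big).$$
All these objects are analytic, apart from poles of $W$. So $\varphi$ is meromorphic on $(0,\infty)$, and by (3) it is the same function for every geodesic.

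**Lemma 3.1.** *The factor $N$ is compact, and $\varphi$ has a pole in $(0,\infty)$.*

*Proof.* Suppose that $X\in T_oN$ has $\operatorname{Ric}(X,X)=0$. By (A5), $[X,\mathfrak m]=0$. Also $[X,\mathfrak h]\subseteq\mathfrak m$ and $\langle[X,\mathfrak h],\mathfrak m\rangle=\langle\mathfrak h,[\mathfrak m,X]\rangle=0$, so $X$ is central. It therefore generates an invariant vector field, which is parallel by (A5). Since $N$ is irreducible and not flat, $X=0$. Thus the homogeneous space $N$ has positive Ricci curvature, and it is compact.

Let $v\in T_oN$ be a unit vector. The de Rham distributions are invariant and parallel, so $\Lambda=\Lambda_v$ preserves $T_oN$, and then so does $Q_v$. In a parallel frame along the geodesic with velocity $v$, we have
$$\Sigma'=[\Lambda,\Sigma],\qquad W'=-W^2+\Lambda^2-e^{t\Lambda}Q_ve^{-t\Lambda}.$$
Since $W$ is symmetric and $\Lambda$ is skew,
$$\varphi'=-\operatorname{tr}\big(\Sigma(t)(W-\Lambda)^T(W-\Lambda)\big)-\operatorname{tr}(\Sigma_oQ_v)\le-\varphi^2-\operatorname{tr}(\Sigma_oQ_v).$$
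The inequality is Cauchy–Schwarz, using $\operatorname{tr}\Sigma=1$ and $\operatorname{tr}(\Sigma(W-\Lambda))=\varphi$. If $\operatorname{tr}(\Sigma_oQ_v)>0$ for some $v$, we obtain
$$\varphi'\le-\varphi^2-\kappa\quad\text{for a constant }\kappa>0.\tag{4}$$

Otherwise, $[X,v]_{\mathfrak h}=0$ for all $X\in T_oN$ and all $v$ in the image of $\Sigma_o$. Choose a unit vector $v$ in this image. Then $Q_v=0$ on $T_oN$, so the Jacobi operator along the geodesic is the constant matrix $-\Lambda^2$, and $W$ commutes with $\Lambda$. Hence $\operatorname{tr}(\Sigma'W)=0$, and
$$\varphi'=-\operatorname{tr}(\Sigma W^2)-\operatorname{tr}(\Sigma_oR_v)\le-\varphi^2-\operatorname{tr}(\Sigma_oR_v).$$
The expansion $\varphi(t)=1/t-t\operatorname{tr}(\Sigma_oR_u)/3+O(t^2)$ shows that $\operatorname{tr}(\Sigma_oR_u)$ has the same value for all unit vectors $u\in T_oN$. Its sum over an orthonormal basis is $\operatorname{tr}(\Sigma_o\operatorname{Ric})>0$. So (4) holds in this case too.

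If $\varphi$ had no pole, (4) would hold on all of $(0,\infty)$ by continuity. The bounded function $\arctan(\varphi/\sqrt\kappa)$ would then have derivative at most $-\sqrt\kappa$ everywhere, which is impossible. $\square$

The next proof uses the fact that the directions in which geodesics refocus form great spheres. This idea comes from Warner's study of the conjugate locus [15] and from the theory of Blaschke manifolds [3, Chapter 5].

**Lemma 3.2.** *The field $\Sigma$ is a constant multiple of the identity.*

*Proof.* Let $t_0>0$ be a pole of $\varphi$. We first recall how $W=Y'Y^{-1}$ behaves at $t_0$. Its leading Laurent coefficient $P$ is symmetric and non-zero, so $P^2\ne0$. The Riccati equation then forces the pole to be simple, with $P^2=P$. From $WY=Y'$ we get $PY(t_0)=0$, and $PY'(t_0)\xi=Y'(t_0)\xi$ for $\xi\in\ker Y(t_0)$. Since $Y'(t_0)$ is injective on this kernel, $P$ is the orthogonal projection onto $Y'(t_0)\ker Y(t_0)$.

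For a unit vector $u\in T_zN$, let $K(u)\subseteq u^\perp$ be the kernel of the differential of $\exp_z$ at $t_0u$. For the geodesic $t\mapsto\exp_z((t_0-t)u)$, the image of $P$ is $K(u)$. Writing $\operatorname{tr}_K$ for the trace of a quadratic form on a subspace $K$, we conclude that
$$\operatorname{tr}_{K(u)}\Sigma_z=\lambda\quad\text{for all }(z,u),\tag{5}$$
where $\lambda\ne0$ is the residue of $\varphi$ at $t_0$. In particular, $q=\min\dim K(u)$ is at least one. This minimum is attained on an open subset $\mathcal O$ of the unit tangent bundle.

Consider the map $\Psi(z,u)=(z,\exp_zt_0u)$, whose differential has kernel $K(u)$. Near a given $(z,u)\in\mathcal O$ it has constant rank, so it is locally a submersion onto a submanifold $\mathcal C\subset N\times N$ of codimension $q+1$. Let $(z,u')$ belong to the local fiber through $(z,u)$, and let $\gamma$ be the geodesic with initial velocity $u'$. All geodesics under consideration have length $t_0$. By the first variation formula, $(-u',\gamma'(t_0))$ is normal to $\mathcal C$ at $\Psi(z,u)$.

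So the fiber lies in the projection $U\subseteq T_zN$ of this normal space, and $\dim U\le q+1$. Since the fiber has dimension $q$, we must have $\dim U=q+1$, and the fiber is open in the unit sphere of $U$. Its tangent spaces are $K(u')=U\cap u'^\perp$. Now (5) becomes
$$\operatorname{tr}_U\Sigma_z-\langle\Sigma_zu',u'\rangle=\lambda .$$
A quadratic form which is constant on an open subset of the unit sphere is a multiple of the inner product. Applied on $U$, this gives $\langle\Sigma_zu,u\rangle=\lambda/q$. The latter identity holds throughout $\mathcal O$, so the same fact applied on $T_zN$ gives $\Sigma_z=(\lambda/q)I$. By invariance this holds at every point. $\square$

Let $\mathcal L$ be the finite-dimensional space of pairs $(b,\Sigma)$, where $b$ is a section of $T_*$, $\Sigma$ is a field of symmetric endomorphisms of $T_*$, and both are invariant under all isometries of $M$. Let $\mathcal L^+$ be the closed cone on which $\Sigma\ge0$. Put
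$$Lh=dh(b)+\tfrac12\operatorname{tr}(\Sigma\,\nabla^2h),$$
and let $\mathcal E_{b,\Sigma}(v)$ be the even part of $v\mapsto(L\log_o)(\exp_ov)$.

**Proposition 3.3.** *If $(b,\Sigma)\in\mathcal L^+$ and $\mathcal E_{b,\Sigma}$ vanishes to infinite order at $0$, then $(b,\Sigma)=0$.*

*Proof.* The Hessian of $\log_o$ vanishes at $o$, so $b_o=\mathcal E_{b,\Sigma}(0)=0$, and thus $b=0$. Suppose that $\Sigma\ne0$. Since $\Sigma\ge0$, its compression $\Sigma^N$ to some non-symmetric factor $N$ is non-zero. We rescale so that $\operatorname{tr}\Sigma^N=1$.

On $N$, put $F(y,z)=\operatorname{tr}(\Sigma^N_zS(y,z))$. For nearby $y,z\in N$, the $N$-component of $(L\log_y)(z)$ is $-\frac12\operatorname{grad}_yF(y,z)$. By homogeneity, $\Gamma F$ vanishes to infinite order for every $y\in N$. Each geodesic of $N$ is an orbit of a one-parameter subgroup of $\widetilde G$, and this subgroup preserves $N$ and $F$. So Lemma 2.4(a) and analyticity give (3).

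By Lemma 3.2, $F$ is a non-zero multiple of $\operatorname{tr}S$, which means that $N$ is harmonic. But $N$ is compact and simply connected, so it is symmetric by (A4). This is a contradiction. $\square$

We come to the main theorem. Its proof reduces an arbitrary noise to an invariant one by averaging over the isometry group, as in the Hunt–Stein argument of decision theory.

**Theorem 3.4.** *Let $M$ be a normal homogeneous space. There are an integer $p\ge0$ and constants $c,C>0$, depending only on $M$, such that every noise $w$ with $\tau<\infty$ satisfies*
$$D_\rho(w)\ge c\,\rho^p\sigma_*^2-C\tau\qquad\text{for }0<\rho\le r .$$
*In particular, $D_\rho(w)\ge(c\rho^p-C\delta)\sigma_*^2$ if $w$ is bounded by $\delta\le r$.*

*Proof.* We may assume that $T_*\ne0$. Put $h=\pi_*\log_o$. The ball $B_{3r}(o)$ is isometric to a ball in the universal cover, and there $h$ depends only on the coordinates in the non-symmetric factors. Moreover, $h$ is bounded on $M$. Hence, for all $x\in B_r(o)$ and $u\in T_xM$,
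$$\big\|h(\exp_xu)-h(x)-dh(\pi_*u)-\tfrac12\nabla^2h(\pi_*u,\pi_*u)\big\|\le C\big(\|\pi_*u\|^3+\mathbf 1_{\{\|u\|>r\}}\big),\tag{6}$$
however the logarithm is chosen on the cut locus.

Let $X$ be $\rho$-admissible with center $o$, so that $\mathbb Eh(X)=0$. For an isometry $g$, define the noise $w^g(x)=dg^{-1}w(gx)$. Taking $Z_0=\Phi^{-1}gX$ in Definition 2.1 gives
$$\big\|\mathbb E\,h\big(\exp_Xw^g(X)\big)\big\|\le D_\rho(w).\tag{7}$$
Integrate over the compact isometry group with its Haar probability measure, and set
$$b_x=\int\mathbb E\,\pi_*w^g(x)\,dg,\qquad\Sigma_x=\int\mathbb E\big[\pi_*w^g(x)\otimes\pi_*w^g(x)\big]\,dg .$$
Then $(b,\Sigma)\in\mathcal L^+$. Since $gx$ is uniformly distributed, $\operatorname{tr}\Sigma=\sigma_*^2$. Inserting (6) in (7) and integrating over $g$ gives
$$\|\mathbb E\,(Lh)(X)\|\le D_\rho(w)+C\tau .$$
Here $Lh=L\log_o$, because $L$ differentiates only along $T_*$. Letting the law of $X$ tend to equal masses at $\exp_o(\pm v)$, we obtain
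$$\sup_{\|v\|<\rho}\|\mathcal E_{b,\Sigma}(v)\|\le D_\rho(w)+C\tau.\tag{8}$$

Let $\mathcal L_j\subseteq\mathcal L$ be the subspace on which the Taylor polynomial of $\mathcal E_{b,\Sigma}$ of degree $j$ vanishes. These subspaces decrease, so they are eventually constant. By Proposition 3.3, there is $p$ with
$$\mathcal L_p\cap\mathcal L^+=\{0\}.\tag{9}$$
Fix any such $p$. On the compact set of elements of $\mathcal L^+$ with $\|b\|+\operatorname{tr}\Sigma=1$, the Taylor polynomial of degree $p$ has norm bounded away from zero. By scaling, its supremum over $\|v\|<\rho$ is at least $c\rho^p$, while the Taylor remainder is at most $C\rho^{p+1}$. By linearity, the left side of (8) is therefore at least $c\rho^p\operatorname{tr}\Sigma$ for small $\rho$. It increases with $\rho$, so after decreasing $c$ the same bound holds for all $\rho\le r$. $\square$

*Remark.* By Lemma 2.2, the same bound holds for the worst-case distance from $\Phi\mu$ to the set of Fréchet means of $Z_1$. The term $\tau$ cannot be omitted: a noise that either stays put or, with a fixed probability, jumps to a uniform point has no drift. Nor can $\sigma_*$ be replaced by $\sigma$, as small isotropic noise along a symmetric factor shows.

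**Corollary 3.5.** *A normal homogeneous space is locally symmetric if and only if there is $\rho\in(0,r]$ such that, for every $\delta>0$, some absolutely continuous noise bounded by $\delta$ has $D_\rho(w)=0$.*

*Proof.* If $M$ is locally symmetric, the geodesic reflection at any $\mu$ is an isometry of $B_{2r}(\mu)$. So every isotropic noise bounded by $r$ has $D_r(w)=0$. Otherwise $T_*\ne0$, and every absolutely continuous noise has $\sigma_*>0$. Theorem 3.4 then gives $D_\rho(w)>0$ once $\delta$ is small enough. $\square$

Thus, if $M$ is not locally symmetric, no sufficiently small absolutely continuous noise satisfies the hypothesis of [10, Theorem 3.7] for all centers. Since Theorem 3.4 allows arbitrary noise, we may also apply it to many steps at once. This shows that the error does not disappear as the noise level tends to zero.

**Corollary 3.6.** *Suppose that $T_*=TM$, and let $0<a\le1$. There is $c_a>0$, depending only on $M$ and $a$, with the following property. Let $0<\rho\le r$ and $0<\delta\le c_a\rho^p$. Consider an AR(1)-process driven by centered noises $w_1,w_2,\dots$ that are bounded by $\delta$ and satisfy $\mathbb E\|w_i(x)\|^2\ge a\delta^2$ for all $i$ and $x$. Then there are $\ell$, $\mu$ and a $\rho$-admissible $Z_0$ with center $\mu$ such that every Fréchet mean of $Z_\ell$ is at distance at least $c_a\rho^{3p}$ from $\Phi^\ell\mu$.*

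*Proof.* Passing to $\Phi^{-i}Z_i$, we may assume that $\Phi$ is the identity. Start the process at a point $x$, and put $d_i=\operatorname{dist}(x,Z_i)$ and $t=\ell\delta^2$. By (A2), $d_{i+1}\le\|\log_{Z_i}x-w_{i+1}(Z_i)\|$. Since the noise is centered,
$$\mathbb Ed_{i+1}^2\le\mathbb Ed_i^2+\delta^2,\qquad\mathbb Ed_{i+1}^4\le\mathbb Ed_i^4+8\delta^2\mathbb Ed_i^2+3\delta^4 .$$
Hence $\mathbb Ed_i^2\le t$ for $i\le\ell$, and $\mathbb Ed_\ell^4\le4t^2$.

Let $\psi$ be $\operatorname{dist}(x,\cdot)^2$ multiplied by a fixed smooth radial cutoff, with values in $[0,1]$, equal to one near $x$ and supported in $B_r(x)$. Its Hessian is at least $I$ on a fixed ball around $x$, and at least $-CI$ everywhere. For small $\delta$ and $i<\ell$, Taylor's formula and Markov's inequality give
$$\mathbb E\psi(Z_{i+1})-\mathbb E\psi(Z_i)\ge\delta^2(a/2-Ct).$$
So $\mathbb Ed_\ell^2\ge at/4$ when $t$ is small in terms of $a$.

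The noise $w(x)=\log_xZ_\ell$ therefore has $\sigma^2\ge at/4$ and $\tau\le Ct^{3/2}$. Theorem 3.4 gives $D_\rho(w)\ge ca\rho^pt-Ct^{3/2}$. Take $\eta>0$ small in terms of $M$ and $a$. If $\delta\le\eta\rho^p$, we can choose $\ell$ with $\frac12\eta^2\rho^{2p}\le t\le\eta^2\rho^{2p}$. The drift is then at least a positive multiple of $\rho^{3p}$, and Lemma 2.2 finishes the proof. $\square$

## 4 The Least Possible Drift on Stiefel Manifolds

Grassmann manifolds, the spheres $\mathrm{St}_{n,1}$ and the groups $\mathrm{St}_{n,n-1}=SO(n)$ are symmetric, so small isotropic noise has no drift on them. It remains to consider
$$M=\mathrm{St}_{n,k}=SO(n)/SO(n-k),\qquad2\le k\le n-2 .$$
We use the canonical metric, which is induced by the inner product $\frac12\operatorname{tr}(X^TY)$ on $\mathfrak{so}(n)$. The matrices $E_{ij}=e_ie_j^T-e_je_i^T$, $i>j$, are orthonormal. We write the elements of $\mathfrak m$ as
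$$(A,B)=\begin{pmatrix}A&-B^T\\B&0\end{pmatrix},\qquad A\in\mathfrak{so}(k),\quad B\in\mathbb R^{(n-k)\times k}.$$
Let $\mathcal V=\{(A,0)\}$ and $\mathcal H=\{(0,B)\}$, with orthogonal projections $\pi_{\mathcal V}$ and $\pi_{\mathcal H}$.

### 4.1 Invariant covariances

The group $O(n)\times O(k)$ acts isometrically by left and right multiplication. Its isotropy group acts by $(A,B)\mapsto(QAQ^T,PBQ^T)$, where $Q\in O(k)$ and $P\in O(n-k)$. The subspaces $\mathcal V$ and $\mathcal H$ are irreducible, non-trivial and inequivalent. So every element of $\mathcal L$ has $b=0$ and
$$\Sigma=\alpha\pi_{\mathcal V}+\beta\pi_{\mathcal H}.$$

**Lemma 4.1.** *For $\Sigma$ of this form and $v=(A,B)$,*
$$\mathcal E_{0,\Sigma}(v)=\frac{\chi}{24}\,(0,BA)+O\big((|\alpha|+|\beta|)\|v\|^4\big),\qquad\chi=(2n-k-5)\beta-(k-3)\alpha.\tag{10}$$
*If the terms of degrees two and four of $\mathcal E_{0,\Sigma}$ both vanish, then $\alpha=\beta=0$.*

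*Proof.* Put $F(y,z)=\operatorname{tr}(\Sigma_zS(y,z))$, so that $\mathcal E_{0,\Sigma}=-\frac12\Gamma F$. By (A1), $F_0$ is constant, $F_1=0$ and $F_2(v)=-\frac13\operatorname{tr}(\Sigma R_v)$.

Also $F_3=0$, because the isotropy group has no non-zero invariant cubic. Indeed, invariance under diagonal sign matrices leaves only the monomials $v_{ij}v_{jl}v_{li}$. Two of the three indices are at most $k$, and transposing them reverses the sign of the monomial.

If $R_v$ commutes with $\Lambda_v$, then the Jacobi operator is constant along the geodesic, and
$$F(o,\exp_otv)=\operatorname{tr}\big(\Sigma\,t\sqrt{R_v}\cot(t\sqrt{R_v})\big),\qquad\text{so}\qquad F_4(v)=-\tfrac1{45}\operatorname{tr}(\Sigma R_v^2).\tag{11}$$
This applies to every $v=E_{ij}\in\mathfrak m$. For $l\ne i,j$, the map $\operatorname{ad}v$ rotates the plane spanned by $E_{il}$ and $E_{jl}$ at unit speed, and it kills the other basis vectors. By (A5), $R_v=\frac14$ on such a plane if both vectors lie in $\mathfrak m$. If only one does, then $R_v=1$ and $\Lambda_v=0$ on that vector. For $v_1=E_{21}\in\mathcal V$, $v_2=E_{k+1,1}\in\mathcal H$ and $s=1,2$, counting the planes gives
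$$\operatorname{tr}(\Sigma R_{v_1}^s)=\frac{2(k-2)\alpha+2(n-k)\beta}{4^s},\qquad\operatorname{tr}(\Sigma R_{v_2}^s)=\frac{(k-1)(\alpha+\beta)}{4^s}+(n-k-1)\beta.\tag{12}$$

For $s=1$, the second expression minus the first is $\chi/4$. By invariance, $F_2(v)$ is therefore a multiple of $\|v\|^2$ minus $\frac\chi{12}\|\pi_{\mathcal H}v\|^2$. Using (A5),
$$(\nabla_XF_2)(v)=\frac\chi{12}\langle\pi_{\mathcal H}v,[X,v]\rangle=\frac\chi{12}\langle X,[\pi_{\mathcal V}v,\pi_{\mathcal H}v]\rangle=-\frac\chi{12}\langle X,(0,BA)\rangle .$$
Lemma 2.3 with $j=2$ now gives (10).

Suppose that the terms of degrees two and four vanish. Then $\chi=0$, so $F_2$ is radial and Lemma 2.3 applies with $j=4$. As in case (a) of Lemma 2.4, we get $\nabla F_4=0$. By (A5), $F_4$ is then invariant under all the rotations $e^{t\Lambda_X}$, $X\in\mathfrak m$.

The rotation with $X=E_{k+1,2}$ takes $v_1$ to $v_2$. So the two expressions in (12) agree for both $s=1$ and $s=2$. This forces $(n-k-1)\beta=0$. Hence $\beta=0$, and $\chi=0$ gives $(k-3)\alpha=0$.

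It remains to treat $k=3$ and $\beta=0$, where $n\ge5$. Put $v_3=(E_{21}+E_{43})/\sqrt2$. The rotations with $X=E_{51},E_{42},E_{53}$, in this order, give
$$v_3\longmapsto\frac{E_{52}+E_{43}}{\sqrt2}\longmapsto\frac{E_{52}+E_{32}}{\sqrt2}\longmapsto E_{32}.$$
Thus $F_4(v_3)=F_4(E_{32})=F_4(v_1)$.

The subalgebra $\mathfrak{so}(4)\subset\mathfrak m$ on the first four indices contains $\mathcal V$ and $v_3$. It is preserved by $\Lambda_{v_3}$ and $R_{v_3}$, and on it $R_{v_3}=-\Lambda_{v_3}^2$. Since $\Sigma$ is supported there, (11) applies to $v_3$. On $\mathfrak{so}(4)$, the operator $R_{v_3}$ is one half of the projection onto the span of $E_{31}-E_{42}$ and $E_{32}+E_{41}$. Hence $\operatorname{tr}(\Sigma R_{v_3}^2)=\alpha/4$, whereas $\operatorname{tr}(\Sigma R_{v_1}^2)=\alpha/8$ by (12). So $\alpha=0$. $\square$

### 4.2 Matching bounds

**Theorem 4.2.** *Let $M=\mathrm{St}_{n,k}$ with the canonical metric, where $2\le k\le n-2$. Put $p=2$ if $k=2$, and $p=4$ if $k\ge3$. There are $c,C,r_0>0$, depending only on $n$ and $k$, such that the following hold for $0<\rho,\delta\le r_0$.*

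*(a) Every noise with $\tau<\infty$ satisfies $D_\rho(w)\ge c\rho^p\sigma^2-C\tau$. In particular, every noise bounded by $\delta$ satisfies*
$$D_\rho(w)\ge(c\rho^p-C\delta)\,\sigma^2 .$$

*(b) There is a centered, absolutely continuous noise bounded by $\delta$ with*
$$D_\rho(w)\le C(\rho^p+\delta)\,\sigma^2 .$$

*(c) Let $w$ be isotropic and bounded by $\delta$. If $\Phi Z_0=\exp_o(A,B)$ is $\rho$-admissible with center $o$, where $\|(A,B)\|<\rho$, then*
$$\Big\|\mathbb E\log_oZ_1-\frac{(n-k-1)\,\sigma^2}{12\,m}\,\big(0,\mathbb E[BA]\big)\Big\|\le C(\rho^4+\delta)\,\sigma^2 .$$

*Proof.* For $\alpha=\beta=1$ we have $\chi=2(n-k-1)\ne0$, so $F_2=-\frac13\operatorname{Ric}$ is not parallel. Thus $T_*\ne0$. The fiber of $T_*$ at $o$ is invariant under the isotropy group and under all $\Lambda_X$, and the latter mix $\mathcal V$ with $\mathcal H$. Hence $T_*=TM$ and $\sigma_*=\sigma$.

By Lemma 4.1, condition (9) holds with $p=4$. If $k=2$, then $\chi=(2n-7)\beta+\alpha$ is positive on $\mathcal L^+\setminus\{0\}$, so (9) holds with $p=2$. The proof of Theorem 3.4 now gives (a).

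Next, let $w$ be centered and bounded by $\delta$, with covariance $\Sigma=\alpha\pi_{\mathcal V}+\beta\pi_{\mathcal H}$ at every point. By homogeneity we may take $\Phi\mu=o$. Then (6) and the symmetry of $v=\log_o\Phi Z_0$ give
$$\mathbb E\log_oZ_1=\mathbb E\,\mathcal E_{0,\Sigma}(v)+O(\delta\sigma^2).\tag{13}$$
Isotropic noise has $\alpha=\beta=\sigma^2/m$. So (10) and (13) prove (c), and also (b) for $k=2$.

For $k\ge3$, let $\varepsilon$ be uniform in the unit ball of $T_xM$, and take
$$w(x)=\delta\big(\pi_{\mathcal V}+\sqrt\nu\,\pi_{\mathcal H}\big)\varepsilon,\qquad\nu=\max\Big\{\frac{k-3}{2n-k-5},\ \delta\Big\}\le1 .$$
This noise is centered, absolutely continuous and bounded by $\delta$. It has $\beta=\nu\alpha$, so $|\chi|\le C\delta\sigma^2$. Now (10) and (13) prove (b). $\square$

*Remark.* For $\delta$ at most a small constant times $\rho^p$, parts (a) and (b) and Lemma 2.2 determine the order of the optimal forecast error. Over noises bounded by $\delta$, the least worst-case distance from $\Phi\mu$ to the Fréchet mean of $Z_1$, per unit of variance, has order $\rho^p$. By (c), isotropic noise has order $\rho^2$ for every $k$ in this range, and its leading error comes from correlation between the rotation $A$ of the frame and the motion $B$ of its span. Since $T_*=TM$, Corollary 3.6 also applies, with the exponent $p$ of Theorem 4.2.

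## Appendix A. Results from Riemannian Geometry

**(A1) Jacobi fields** [3, Chapter 6], [4, Chapter 1]. In a parallel frame along a unit speed geodesic $\gamma$, put $R(t)=R_{\gamma'(t)}$, and let $Y$ solve $Y''+RY=0$ with $Y(0)=0$ and $Y'(0)=I$. Where it is defined, $W=Y'Y^{-1}$ is symmetric and satisfies $W'+W^2+R=0$. For small $t>0$,
$$S(\gamma(0),\gamma(t))=tW(t)=I-\tfrac13t^2R(0)+O(t^3),\qquad\operatorname{tr}S=m+t\,\tfrac{d}{dt}\log\theta .$$
Moreover, $\theta(y,z)=\theta(z,y)$.

**(A2) Toponogov's theorem** [4, Chapter 2]. On a complete manifold of non-negative sectional curvature, $\operatorname{dist}(\exp_xu,z)\le\|u-\log_xz\|$ for all $x$, $z$ and $u\in T_xM$.

**(A3) Holonomy** [11, Chapter IV], [13]. A complete simply connected manifold is a product of a Euclidean space and non-flat irreducible manifolds. These are its de Rham factors, and the corresponding distributions are unique up to order. By the Berger–Simons theorem, the holonomy group of an irreducible non-symmetric factor is transitive on the unit sphere.

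**(A4) Einstein and harmonic manifolds** [8], [14]. An Einstein metric is real analytic in normal coordinates. A compact simply connected harmonic manifold is a symmetric space of rank one.

**(A5) Normal homogeneous spaces** [11, Chapter X], [4, Chapter 3]. Write $\mathfrak g=\mathfrak h\oplus\mathfrak m$ orthogonally, and identify $\mathfrak m$ with $T_oM$. The metric and all invariant tensor fields are analytic. For $v\in\mathfrak m$, define a skew operator $\Lambda_v$ and a positive semidefinite operator $Q_v$ on $\mathfrak m$ by
$$\Lambda_vX=\tfrac12[v,X]_{\mathfrak m},\qquad\langle Q_vX,X\rangle=\|[v,X]_{\mathfrak h}\|^2 .$$
Then $R_v=-\Lambda_v^2+Q_v$, so the sectional curvature is non-negative. The geodesic with velocity $v$ is $\exp_G(tv)o$, and parallel transport along it is $d(\exp_Gtv)\circ e^{-t\Lambda_v}$. Consequently, an invariant endomorphism field $T$ is represented in a parallel frame by $e^{t\Lambda_v}T_oe^{-t\Lambda_v}$, and an invariant field of polynomials $P$ satisfies $(\nabla_XP)(v)=-\partial_{\Lambda_Xv}P(v)$. The same formulas hold on the universal cover of $M$, on which the universal covering group $\widetilde G$ of the identity component of $G$ acts transitively.
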